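# Critical Noise Levels for Detecting a Dynamical System from its Density Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the unordered values of a noisy trajectory suffice to tell an expanding circle map from an i.i.d. sample. The invariant density is unknown and has $s\ge2$ bounded derivatives. The noise is Gaussian, with known level $n^{-\alpha}$. For errors-in-variables, the critical exponent is $\alpha=1/(2s+1)$. Propagated errors may be polynomially larger: their critical exponent is $1/(2s+2)$ for maps which are infinitely smooth in the coordinate where the invariant density is uniform.

**Keywords:** Invariant Density, Kernel Estimator, Dynamical System, Small Noise, Unordered Sample, Minimax Test.

## 1 Introduction

This paper deals with what a density estimator remembers about the system which produced the data. Consider observations

$$Y_t=X_t+\sigma\varepsilon_t,\qquad t=0,\dots,n-1, \tag{1.1}$$

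and a map $\varphi$ with invariant density $f$. Blanke, Bosq and Guégan (2003) distinguish errors-in-variables, where $X_t=\varphi(X_{t-1})$, from propagation of errors, where $X_t=\varphi(Y_{t-1})$. They look for levels of noise under which the kernel estimator

$$f_n(x)=\frac1{nh}\sum_{t=0}^{n-1}K\Big(\frac{x-Y_t}{h}\Big) \tag{1.2}$$

converges as it does for i.i.d. data. For expanding maps, their sufficient level is polynomial in the first model and exponentially small in the second.

We ask a converse question: from which level of noise does (1.2) become *indistinguishable* from the estimator of an i.i.d. sample? The estimator depends only on the unordered sample, and it determines that sample when $K$ is Gaussian. The question therefore concerns tests which are symmetric in the observations.

We answer it for stationary trajectories of smooth expanding circle maps, with Gaussian noise of known level $n^{-\alpha}$. Suppose, for instance, that $f$ is unknown and has two bounded derivatives.

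- For errors-in-variables, the critical level is $n^{-1/5}$.
- For propagated errors, it is $n^{-1/6}$, provided $\varphi$ is infinitely smooth in the coordinate where $f$ is uniform. If $\varphi$ is only $C^3$, detection remains possible below $n^{-3/17}$, which is still larger than $n^{-1/5}$.

Polynomially below these critical levels, a test built on two kernel estimators is uniformly consistent. Polynomially above them, no symmetric test is asymptotically better than guessing. Thus, for this problem, the noise which is amplified by the dynamics is the less harmful one.

Kernel estimation for dynamical systems has since been developed by Maldonado (2011) and Hang et al. (2018), with $f$ as the target. Denoising results such as those of Lalley and Nobel (2006) use the time order. Zeng et al. (2023) dispense with it by fitting the distribution of the observations, which in our problem does not reveal the dynamics.

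The closest work concerns the broken sample problem, see Bai and Hsing (2005), Jiao, Wu and Xu (2025) and Gong, Wu and Xu (2026). There, dependence between two unordered samples is detected by correlating the fluctuations of their empirical measures, and we borrow this idea. Those papers treat i.i.d. pairs with a known or parametric law. Here there is a single dependent sample, and both thresholds are created by its unknown density. Han and Niles-Weed (2024) compare a shuffled sample of independent variables with an i.i.d. one. Our converse results need a vanishing total variation distance, for dependent variables and vanishing noise.

The paper is organized as follows. Section 2 specifies the models and Section 3 gives their mixing properties. Section 4 defines our test and gives a Gaussian approximation for arbitrary symmetric tests. The critical levels are stated in Section 5, and Section 6 contains the proofs.

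## 2 Models and noises

We work on $\mathbb T=\mathbb R/\mathbb Z$. Fix an integer $s\ge2$ and constants $b>1$, $1<\lambda<2$, $B_1\ge2$ and $B_2,B_3,\ldots>0$.

Let $\mathcal D$ be the set of $C^s$ densities such that $1/b\le f\le b$ and $\|f^{(s)}\|_\infty\le b$, and put $F(x)=\int_0^xf$. For $s+1\le m\le\infty$, let $\mathcal E_m$ be the set of maps

$$\varphi=F^{-1}\circ\tau\circ F\qquad\text{with }\varphi'\ge\lambda,$$

where $f\in\mathcal D$, and $\tau$ is a $C^m$ map which preserves Lebesgue measure and satisfies $\|\tau^{(i)}\|_\infty\le B_i$ for $1\le i\le m$. Then $f$ is the invariant density of $\varphi$.

Note that every $C^{s+1}$ circle map with $\varphi'>1$ belongs to $\mathcal E_{s+1}$ for suitable constants. The $r$-adic maps $\tau_r(x)=rx$, $2\le r\le B_1$, are admissible choices of $\tau$ for $\mathcal E_\infty$.

We observe (1.1) modulo 1 in one of three situations:

- independent sampling,
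$$(X_t)\text{ i.i.d. with density }f\in\mathcal D; \tag{2.1}$$
- errors-in-variables,
$$X_t=\varphi(X_{t-1}),\qquad X_0\text{ with density }f; \tag{2.2}$$
- propagation of errors,
$$X_t=\varphi(Y_{t-1}),\qquad (Y_t)\text{ stationary}. \tag{2.3}$$

**Assumptions A2.1**

(i) *The $\varepsilon_t$ are i.i.d. standard Gaussian. They are independent of $(X_t)$ in (2.1) and (2.2), and $(\varepsilon_t)_{t\ge0}$ is independent of $X_0$ in (2.3).*

(ii) *$\sigma=n^{-\alpha}$, where $\alpha>0$ is fixed and known.*

A *symmetric test* is a measurable function $\Theta:\mathbb T^n\to[0,1]$ which is invariant under permutations. For each of the alternatives (2.2) and (2.3), we study

$$\mathcal R_n(\mathcal E_m)=\inf_{\Theta\text{ symmetric}}\Big[\sup_{f\in\mathcal D}\mathrm E_f\,\Theta+\sup_{\varphi\in\mathcal E_m}\mathrm E_\varphi(1-\Theta)\Big],$$

where $\mathrm E_f$ refers to (2.1). With the time order the problem would be trivial, since the pairs $(Y_t,Y_{t+1})$ concentrate along a graph.

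Blanke, Bosq and Guégan measure dependence by the total variation $c_n$ of $\sum_{i\ne j}(P_{(X_i,X_j)}-\mu\otimes\mu)$, where $\mu$ is the invariant measure, and they assume $c_n=o(n^2)$. We do not use this assumption. In fact each $P_{(X_i,X_j)}$ in (2.2) is carried by a graph, so that $c_n=2n(n-1)$. This singular part is what our test detects.

**Notation.** A quantity is *negligible* if it is $O(n^{-D})$ for every $D$. We write $U\prec V$ if $\mathrm P(|U|>n^cV)$ is negligible for every $c>0$. For deterministic quantities this means $|U|\le n^{o(1)}V$. All bounds are uniform over the classes and the auxiliary indices, so polynomially many of them hold simultaneously.

We put $e_k(x)=e^{2\pi ikx}$. We denote by $G_\delta$ the $N(0,\delta^2)$ density wrapped on $\mathbb T$, by $\Xi_\delta$ the convolution with $G_\delta$, and by $\xi_\delta(k)=e^{-2\pi^2\delta^2k^2}$ its multiplier. The index is omitted when $\delta=\sigma$.

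## 3 Stationary density and mixing

Let $\varphi\in\mathcal E_{s+1}$, let $\Phi$ be a composition of $j$ maps of the form $\varphi(\cdot+c)$, and let $L_\Phi$ be its Frobenius–Perron operator. We use the following classical bounds, where $C$ and $\rho<1$ depend only on the class:

$$L_\Phi1\ge1/C,\qquad\|L_\Phi1\|_{C^s}\le C, \tag{3.1}$$

$$\|(L_\Phi w)'\|_1\le\lambda^{-j}\|w'\|_1+C\|w\|_1, \tag{3.2}$$

$$\|L_\Phi w\|_\infty\le C\rho^j\|w'\|_1\qquad\text{if }\textstyle\int w=0. \tag{3.3}$$

These are the distortion, Lasota–Yorke and memory loss estimates. See Baladi (2000), and Ott, Stenlund and Young (2009) for compositions. The form (3.3) follows from $L^1$ memory loss for Lipschitz densities by mollifying $w$ and applying (3.2).

Put $\nu=\lceil\ln^2n\rceil$. We call a stationary sequence *rapidly mixing* if its absolute regularity coefficient at lag $\nu$ is negligible.

**Lemma 3.1**

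*Under A2.1, model (2.3) has a unique stationary law. Moreover:*

(i) *In each model, $X_t$ has a density $q$ with $\|q\|_{C^s}\le C$, $Y_t$ has density $p=\Xi q$, and $\|q-f\|_\infty+\|p-f\|_\infty\prec\sigma^2$.*

(ii) *In each model, $(Y_t)$ is rapidly mixing.*

(iii) *In (2.3), any density $q_0$ with $\|q_0'\|_\infty\le C$ satisfies $\|q-q_0\|_\infty\le C\nu\|L_\varphi\Xi q_0-q_0\|_\infty$, up to a negligible term.*

**Lemma 3.2**

*Let $(x_t)$ be rapidly mixing, and put $Z(w)=n^{-1/2}\sum_{t<n}(w(x_t)-\mathrm Ew(x_t))$.*

(i) *For bounded $w$, we have $Z(w)\prec(\mathrm Ew(x_0)^2)^{1/2}+n^{-1/2}\|w\|_\infty$.*

(ii) *Suppose that $x_0$ has a bounded density, and let $H(y,y')$ be a trigonometric polynomial of degree at most $n^{1/3}$ in each variable. Then $(Z\otimes Z)(H)-\mathrm E(Z\otimes Z)(H)\prec\|H\|_2$.*

## 4 Tests based on the unordered sample

### 4.1 Definition of the test

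Fix $1<\kappa<\min(\lambda,1.1)$. Let $\chi$ be a real even Schwartz function with $\int\chi^2=1$, whose Fourier transform $\int\chi(t)e^{-2\pi i\omega t}dt$ is supported in $1\le|\omega|\le\kappa$. Put

$$\chi_h(x)=h^{-1/2}\sum_{i\in\mathbb Z}\chi\Big(\frac{x+i}h\Big),\qquad W=\Xi^{-1}\chi_h,$$

$$d_u(x)=\frac1{\sqrt n}\sum_{t<n}\chi_{h/u}(x-Y_t),\qquad\widehat d(x)=\frac1{\sqrt n}\sum_{t<n}W(x-Y_t).$$

Up to normalization, these are an ordinary kernel estimator and the deconvolution estimator of Stefanski and Carroll (1990), both with a band-pass kernel. When $\varphi'(x)\approx u$, the oscillations of $\widehat d$ near $\varphi(x)$ contain a magnified copy of those of $d_u$ near $x$. We search for this copy along local polynomials, in the spirit of Arias-Castro, Donoho and Huo (2006).

Take $m$ finite. Let $F_n$ be the empirical distribution function of the $Y_t$, extended by $F_n(x+1)=F_n(x)+1$, and let $F_n^{-1}$ be its generalized inverse. Define

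$$T(a,u,P)=\frac1\ell\int_a^{a+\ell}d_u(x)\;\widehat d\Big(F_n^{-1}\big[P(F_n(x)-F_n(a))\big]\Big)\,dx. \tag{4.1}$$

Here $a\in\{0,1/n,\dots,1\}$ and $u$ is an integer in $[2,B_1]$. The polynomial $P(z)=\sum_{i<m}P_iz^i$ has coefficients in $n^{-1}\mathbb Z$, with $0\le P_0\le1$, $P_1\ge b^{-2}$, and $|P_i|\le B_i$ for $i\ge1$. The test rejects independence when

$$\max_{a,u,P}T(a,u,P)>\frac1{2b\sqrt{B_1}}. \tag{4.2}$$

We take $\ell=Nh$, with one of two tunings.

(a) If $\alpha>1/(2s+1)$, take $h=n^{-\beta}$ with $1/(2s+1)<\beta<\min(\alpha,1/4)$, and $N=h^{-1/2}$.

(b) If $1/(2s+2-1/m)<\alpha\le1/(2s+1)$, choose $\mu\in(1/m,1)$ with $\alpha(2s+2-\mu)>1$. Take $N=\sigma^{\mu-1}$ and define $h$ by $\xi(1/h)=N^{-1/3}$, so that $h\asymp\sigma/\sqrt{\ln n}$.

### 4.2 Properties of symmetric tests

Let $\mathbb H$ be the space of real functions in $L^2(\mathbb T)$ with zero mean. For $x\in\mathbb T$, let $\zeta(x)\in\mathbb H$ be the function $a\mapsto\{a-x\}-1/2$, where braces denote the fractional part. With a sequence $(x_t)$ we associate

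$$S=n^{-1/2}\sum_{t<n}\zeta(x_t).$$

Let $J$ be the Fourier multiplier $-1/(2\pi ik)$, $k\ne0$. If $x_0$ has density $1+w$ and $(x_t)$ is stationary, then $\mathrm ES=\sqrt nJw$. The covariance of $S$ is $J\Sigma J^*$, where $\Sigma=(\Sigma_{kl})_{k,l\ne0}$ is the covariance matrix of the sums $n^{-1/2}\sum_te_{-k}(x_t)$. We call $\Sigma$ the *matrix* of $S$.

Given a symmetric test $\Theta$ and a level $\delta\ge1/n$, define

$$\Psi(w)=\mathrm E\,\Theta\Big(\big(i/n+w_i/\sqrt n+\delta\varepsilon'_i\big)_{1\le i\le n}\Big),\qquad w\in\mathbb H,$$

where $w_i$ is the average of $w$ over $((i-1)/n,i/n]$. Here and below, $\varepsilon'$ and $\varepsilon''$ are auxiliary independent standard Gaussian sequences. The following bounds are uniform in $\Theta$.

**Lemma 4.1**

(i) *For $j\le3$, the $j$-th derivative of $\Psi$ has norm at most $C\delta^{-j}$. If $\widetilde S$ and $\widetilde S'$ are Gaussian with matrices $\Sigma$ and $\Sigma'$, then*

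$$|\mathrm E\Psi(\widetilde S)-\mathrm E\Psi(\widetilde S')|\le\frac C\delta\|\mathrm E\widetilde S-\mathrm E\widetilde S'\|_2+\frac C{\delta^2}\sup_{k,l}|\Sigma_{kl}-\Sigma'_{kl}|. \tag{4.3}$$

(ii) *Let $(x_t)$ be rapidly mixing and independent of $\varepsilon'$. Suppose that the law of $x_0$ is within $1/n$, in total variation, of a density $p_0$ with $\|p_0-1\|_\infty\prec\eta$, where $n^{-1/2}\le\eta\le1$. Then*

$$\mathrm E\,\Theta(x+\delta\varepsilon')-\mathrm E\Psi(S)\prec(\sqrt n\,\eta^2+\sqrt\eta)/\delta. \tag{4.4}$$

**Lemma 4.2**

*Let $(x_t)$ be rapidly mixing, and let $\widetilde S$ be Gaussian with the mean and covariance of $S$. Let $|\cdot|_*$ be a continuous norm on $\mathbb H$ with $\sup_x|\zeta(x)|_*\le R$, where $1\le R\le n$. If the first three derivatives of $\Lambda:\mathbb H\to[0,1]$ are bounded by $C$ for this norm, then*

$$\mathrm E\Lambda(S)-\mathrm E\Lambda(\widetilde S)\prec R^3/\sqrt n.$$

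Lemma 4.1(ii) rests on a quantile representation of the type of Bahadur (1966). Lemma 4.2 is the usual local dependence argument, see Chen, Goldstein and Shao (2011).

## 5 Critical levels of noise

### 5.1 Model with errors-in-variables

**Theorem 5.1**

*Suppose that A2.1 holds, that the alternative is (2.2), and that $s+1\le m\le\infty$.*

1) *If $\alpha>\dfrac1{2s+1}$, then $\mathcal R_n(\mathcal E_m)\to0$.*

2) *If $\alpha<\dfrac1{2s+1}$, then $\mathcal R_n(\mathcal E_m)\to1$.*

Thus the dynamics disappears from the unordered sample when the noise exceeds the classical optimal bandwidth for estimating $f$.

### 5.2 Model with propagation of errors

**Theorem 5.2**

*Suppose that A2.1 holds, that the alternative is (2.3), and that $s+1\le m\le\infty$, with the convention $1/\infty=0$.*

1) *If $\alpha>\dfrac1{2s+2-1/m}$, then $\mathcal R_n(\mathcal E_m)\to0$.*

2) *If $\alpha<\dfrac1{2s+2}$, then $\mathcal R_n(\mathcal E_m)\to1$.*

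*In particular, the critical exponent for $\mathcal E_\infty$ is $1/(2s+2)$.*

In both theorems, part 1 is achieved by (4.2), and part 2 already holds when $\tau$ is a known $r$-adic map. We do not treat the boundary values of $\alpha$. For finite $m$, we do not close the gap in Theorem 5.2.

Remark that the thresholds come from the unknown density. If both hypotheses are restricted to $f\equiv1$, the proof shows that (4.2) is consistent in both models for every $\alpha>0$, using tuning (a) with any $0<\beta<\min(\alpha,1/4)$.

Here is a heuristic reason for the two exponents. A slope $u$ creates a covariance between the normalized empirical Fourier coefficients at frequencies $k$ and $uk$. Its order is $\xi(k)\xi(uk)$ in (2.2). An i.i.d. sample imitates it if its density has coefficients of size $n^{-1/2}$ up to frequency $1/\sigma$, which is allowed when $n\sigma^{2s+1}\gg1$. In (2.3) the covariance is of order $\xi(k)$, because the map acts on the observed point itself. It must then be drowned at $1/\sigma$ frequencies together, and this costs one more power of $\sigma$.

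The converse in Theorem 5.2 uses the fact that propagated errors contain a layer of errors-in-variables.

**Proposition 5.1**

*Consider (2.3) under A2.1, with $\varphi\in\mathcal E_{s+1}$ infinitely differentiable and $\|\varphi^{(i)}\|_\infty\prec\sigma^{1-i}$ for each $i\ge1$. Let $\delta=n^{-\alpha'}$ with $\alpha'>\alpha$, and fix $D>0$. Then $(Y_t)$ can be coupled with a rapidly mixing sequence $(x_t)$ so that $(x_t,Y_t)_{0\le t<n}$ is within $O(n^{-D})$, in total variation, of*

$$\big(x^*_t+\delta\varepsilon''_t,\;x^*_t+\delta\varepsilon''_t+\delta\varepsilon'_t\big)_{0\le t<n}, \tag{5.1}$$

*for some random vector $x^*$ independent of $(\varepsilon',\varepsilon'')$.*

## 6 Proofs

### 6.1 Proof of Lemma 3.1

In (2.3), the density of $X_t$ evolves by $\mathcal L=L_\varphi\Xi$, and $\mathcal L^j$ is an average of operators $L_\Phi$. By (3.1) and (3.3), $\mathcal L^j1$ converges to the unique fixed density $q$, and $\|q\|_{C^s}\le C$. The same bounds, applied to

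$$q-q_0=\sum_{j<\nu}\mathcal L^j(\mathcal Lq_0-q_0)+\mathcal L^\nu(q-q_0),$$

give (iii). Taking $q_0=f$ gives (i), since $L_\varphi f=f$ and $\|\Xi f-f\|_\infty\le C\sigma^2$. In the two other models $q=f$.

We show that the mixing coefficient at lag $j$ is at most $C\rho^j/\sigma$. In (2.3) this follows from (3.3), since $(Y_t)$ is Markov and $\|G_\sigma'\|_1\le C/\sigma$.

In (2.2), let $E$ be an event depending on $Y_0,\dots,Y_i$. Its conditional probability is a function of $X_0,\dots,X_i$ whose partial derivatives are bounded by $1/\sigma$. Inverse branches contract geometrically and have bounded distortion. Hence $w(x)=f(x)\,\mathrm P(E\mid X_i=x)$ satisfies $\|w'\|_\infty\le C/\sigma$. By (3.3), $\mathrm P(E\mid X_{i+j})=(L_\varphi^jw/f)(X_{i+j})$ is uniformly within $C\rho^j/\sigma$ of $\mathrm P(E)$. The observations from time $i+j$ on are functions of $X_{i+j}$ and of independent noise, so (ii) follows. ∎

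### 6.2 Proof of Lemma 3.2

Fix $j\ge2$. If two consecutive times among $t_1,\dots,t_j$ differ by at least $\nu$, the joint cumulant of $w_1(x_{t_1}),\dots,w_j(x_{t_j})$ is negligible relative to $\prod\|w_i\|_\infty$. There are $O(n\nu^{j-1})$ other tuples. Hölder's inequality therefore gives, for every $D$,

$$\operatorname{cum}(Z(w_1),\dots,Z(w_j))\prec n^{1-j/2}\prod_i\|w_i(x_0)\|_{L^j}+n^{-D}\prod_i\|w_i\|_\infty .$$

Since $\mathrm E|w|^j\le\|w\|_\infty^{j-2}\mathrm Ew^2$, this bounds every moment of $Z(w)$, and Markov's inequality gives (i).

For (ii), let $\mathbf Z$ be the vector of values of $Z$ on the real trigonometric basis of degree at most $n^{1/3}$. Its covariance has operator norm $\prec1$. Its cumulant tensor of order $j\ge3$ has Hilbert–Schmidt norm $\prec n^{j/6}n^{1-j/2}\le1$.

Expand a centered moment of $\mathbf Z^{\top}H\mathbf Z$ into cumulants. The centering removes every partition in which the two indices of one copy of $H$ form a block. Each remaining block of size two joins distinct copies of $H$, and we absorb its covariance into one of them. What is left is a contraction in which each index belongs to two distinct tensors. By Cauchy–Schwarz it is bounded by the product of their Hilbert–Schmidt norms. Thus the centered moment of order $j$ is $\prec\|H\|_2^j$ for every $j$, and (ii) follows. ∎

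### 6.3 Proof of Lemma 4.1

The map $w\mapsto(w_i/\sqrt n)$ is a contraction from $\mathbb H$ to $\mathbb R^n$. Differentiating the Gaussian density gives the derivative bounds. By Bessel's inequality, $\mathrm E[\Theta\cdot(\varepsilon'\varepsilon'^{\top}-I)]$ has bounded Hilbert–Schmidt norm, so $\|\Psi''\|_{HS}\le C\delta^{-2}$. Now (4.3) follows by Gaussian interpolation, because

$$\|J(\Sigma-\Sigma')J^*\|_{HS}\le C\sup_{k,l}|\Sigma_{kl}-\Sigma'_{kl}|.$$

For (ii), put $v=S/\sqrt n$. The increment of $v$ over an arc is the length of the arc minus its empirical measure. Apply Lemma 3.2(i) to arcs with endpoints in $n^{-1}\mathbb Z$, and use monotonicity. For $z\ge1/n$, the largest oscillation of $v$ over arcs of length $z$ is then

$$\prec\eta z+\sqrt{z/n}.$$

Since $v$ has zero mean, we get in particular $\|v\|_\infty\prec\eta$.

The function $a-v(a)$ is a step function which jumps by $1/n$ at each $x_t$. Hence the points $a_i=\min\{a:a-v(a)\ge i/n\}$, $1\le i\le n$, enumerate the $x_t$ modulo 1. They satisfy $v(a_i)\le a_i-i/n\le v(a_i-)$. Using the oscillation bound at a scale $\prec\eta$, we obtain

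$$\max_i|a_i-i/n-v_i|\prec\eta^2+\sqrt{\eta/n}.$$

The function $x\mapsto\mathrm E\,\Theta(x+\delta\varepsilon')$ is symmetric and $\delta^{-1}$-Lipschitz on $\mathbb R^n$. This gives (4.4). ∎

### 6.4 Proof of Lemma 4.2

After translating $\Lambda$, we may write $S=\sum_t\zeta_t$, with $\zeta_t$ centered and $|\zeta_t|_*\le2R/\sqrt n$. Take $\widetilde S$ independent of $S$ and put $S_\theta=\sqrt\theta S+\sqrt{1-\theta}\,\widetilde S$. If $(\zeta'_t)$ is an independent copy of $(\zeta_t)$, Gaussian integration by parts gives

$$2\frac d{d\theta}\mathrm E\Lambda(S_\theta)=\sum_t\Big(\theta^{-1/2}\,\mathrm E\Lambda'(S_\theta)[\zeta_t]-\sum_{t'}\mathrm E\Lambda''(S_\theta)[\zeta'_t,\zeta'_{t'}]\Big).$$

Fix $t$, and expand $\Lambda'$ around the sum from which the indices $|t'-t|\le\nu$ are removed. The term of order zero is negligible by mixing. In the term of order one, remove all indices $|t'-t|\le2\nu$ from the argument of $\Lambda''$, factorize the expectation by mixing, and restore these indices. This produces the second sum restricted to $|t'-t|\le\nu$, whose other terms are negligible.

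The total error for each $t$ is $O(\nu^2R^3n^{-3/2})$, plus a negligible multiple of $\theta^{-1/2}$. Summing over $t$ and integrating in $\theta$ completes the proof. ∎

### 6.5 Proof of Proposition 5.1

The transition density $\Pi(y,y')=G_\sigma(y'-\varphi(y))$ is a sum of Gaussian terms in the variables $z=(y'+i-\varphi(y))/\sigma$, $i\in\mathbb Z$. By the assumption on $\varphi$, every partial derivative of order $j$ satisfies

$$|\partial^je^{-z^2/2}|\prec\sigma^{-j}(1+|z|)^je^{-z^2/2}. \tag{6.1}$$

Let $\Delta$ be the Laplacian on $\mathbb T^2$. Put $\theta=2\delta^2$ and $\Pi_0=\sum_{j<j_0}(-\theta\Delta)^j\Pi/j!$. Then

$$e^{\theta\Delta}\Pi_0-\Pi=\int_0^\theta\frac{(-u)^{j_0-1}}{(j_0-1)!}\,e^{u\Delta}\Delta^{j_0}\Pi\,du\prec\sigma^{-1}(\delta/\sigma)^{2j_0}.$$

By (6.1), for large $n$ the terms with $|z|\le\ln n$ contribute positively to $\Pi_0$, and the others are negligible. Put $\Pi_+=\max(\Pi_0,0)$. For a large fixed $j_0$, the kernel

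$$\widetilde\Pi(y,y')=e^{\theta\Delta}\Pi_+(y,y')=\iint G_{2\delta}(y-a)\,\Pi_+(a,a')\,G_{2\delta}(y'-a')\,da\,da' \tag{6.2}$$

is therefore uniformly within $n^{-D-1}$ of $\Pi$.

Given the stationary chain, draw independent pairs $(a_t,a'_t)$ with density proportional to the integrand of (6.2) at $(Y_t,Y_{t+1})$. A product of two Gaussian densities of variance $4\delta^2$ is proportional to one of variance $2\delta^2$. Therefore $G_{2\delta}(y-a'_{t-1})G_{2\delta}(y-a_t)$ is proportional to $(\omega_t*G_\delta*G_\delta)(y)$, for a probability measure $\omega_t$ depending only on $(a'_{t-1},a_t)$.

Now draw the $x_t$ independently, with densities proportional to $(\omega_t*G_\delta)(x)\,G_\delta(Y_t-x)$. Then $x_t$ is a fixed function of $Y_{t-1},Y_t,Y_{t+1}$ and of i.i.d. auxiliary variables indexed by $t-1$ and $t$. By the bound of Section 6.1, $(x_t)$ is rapidly mixing.

Finally, replace $\Pi$ by $\widetilde\Pi$ in the joint density of $Y_{-1},\dots,Y_n$, and normalize. This changes the law by $O(n^{-D})$. Under the new law, given all pairs $(a_t,a'_t)$, the variables $Y_0,\dots,Y_{n-1}$ are independent with densities $\omega_t*G_\delta*G_\delta$. Hence $(x_t,Y_t)$ has exactly the form (5.1), with $x_t^*$ drawn from $\omega_t$. ∎

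### 6.6 Proof of part 1 of Theorems 5.1 and 5.2

We may suppose $m$ finite, since $\mathcal E_\infty\subset\mathcal E_m$. Tuning (b) is used only under (2.1) and (2.3). Put $A=nh^{2s+1}$ and $\Gamma=1/\xi(\kappa/h)$.

In case (a), $A$ is polynomially small and $\Gamma\to1$. In case (b), we have $\Gamma\le N^{0.41}$, $\xi(2/h)=N^{-4/3}$ and $A/N\le n\sigma^{2s+2-\mu}$. In both cases $h\ge n^{-1/4}$, $\sigma\prec h$, $N\le1/h$, and for some $c>0$,

$$\frac{\Gamma^2}N+\frac AN+A\,\xi(2/h)+\frac{\ell^m}h=O(n^{-c}). \tag{6.3}$$

#### 6.6.1 Study of the means

We have $\mathrm E\widehat d=\sqrt n\,\chi_h*q$ and $\mathrm Ed_u=\sqrt n\,(\Xi\chi_{h/u})*q$. Both kernels come from Schwartz functions with vanishing moments. On the spectrum of $\chi$, the function $\omega\mapsto\xi(u\omega/h)$ and each of its derivatives are $\prec\xi(2/h)$. Taylor's formula gives

$$\|\mathrm E\widehat d\|_\infty\le C\sqrt A,\qquad\|\mathrm Ed_u\|_\infty\prec\sqrt A\,\xi(2/h)\le1. \tag{6.4}$$

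By (6.3), the product of these two means tends to zero.

#### 6.6.2 Study of the random terms

Let $\psi(x)=F^{-1}[P(F(x)-F(a))]$, and let $T^0$ be (4.1) with $F$ in place of $F_n$. On $[a,a+\ell]$, the derivative $\psi'$ is bounded above and below by positive constants.

Lemmas 3.1 and 3.2 give $\|F_n-F\|_\infty\prec\sigma^2+n^{-1/2}\prec h^2$. Together with (6.4), they also give $\|d_u\|_\infty\prec1$ and $\|\widehat d\|_\infty\prec\Gamma+\sqrt A\le C\sqrt N$. Bernstein's inequality for $\widehat d\,'$ then yields

$$T-T^0\prec h^2\cdot h^{-1}\sqrt N\le\sqrt h.$$

The quadratic part of $T^0$ is $(Z\otimes Z)(H)$, where

$$H(y,y')=\frac1\ell\int_a^{a+\ell}\chi_{h/u}(x-y)\,W(\psi(x)-y')\,dx.$$

The kernel $\chi_{h/u}(x-y)\mathbf 1_{[a,a+\ell]}(x)$ has Hilbert–Schmidt norm $O(\sqrt\ell)$. Composition with $\psi$ is bounded from $L^2(\mathbb T)$ to $L^2[a,a+\ell]$. Convolution with $W$ has operator norm $O(\Gamma\sqrt h)$. Hence $\|H\|_2\le C\Gamma/\sqrt N$.

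The two linear parts are of the form $Z(w)$, for trigonometric polynomials $w$ of degree $O(1/h)$. By (6.4) and the same operator bounds, they satisfy $\|w\|_2\prec\sqrt{A/N}$ and $\|w\|_2\prec\Gamma/\sqrt N$ respectively.

There are polynomially many triples $(a,u,P)$. So Lemma 3.2 and (6.3) imply that, in probability and simultaneously for all triples,

$$T(a,u,P)=\frac1\ell\int_a^{a+\ell}\operatorname{Cov}\big(d_u(x),\widehat d(\psi(x))\big)\,dx+o(1). \tag{6.5}$$

#### 6.6.3 Study of the covariance

Write $x'=\psi(x)$. By mixing and (6.4), the covariance in (6.5) equals

$$\sum_{|j|<\nu}(1-|j|/n)\,I_j+o(1),\qquad I_j=\mathrm E\,\chi_{h/u}(x-Y_0)\,W(x'-Y_j).$$

For $j=0$, the product of the two kernels has $L^1$ norm $O(\Gamma)$ and contains no frequency below $0.9/h$. Since $\|p\|_{C^s}\le C$, Jackson's theorem gives $I_0=O(\Gamma h^s)=o(1)$. Under (2.1) the other lags have zero covariance. So $\max T\to0$ in probability, uniformly over $\mathcal D$.

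Under an alternative, take for $u$ the degree of $\varphi$. There is a point where $\varphi'=u$, and we take for $a$ the nearest grid point. Let $P$ be the Taylor polynomial of $\tau$ at $F(a)$, with constant term reduced modulo 1 and coefficients rounded toward zero. By (6.3), on $[a,a+\ell]$,

$$\varphi'(x)=u+o(1),\qquad x'-\varphi(x)=O(\ell^m+1/n)=o(h)\pmod 1.$$

First consider $j<0$ in case (b). Integrating out the later noise and applying Cauchy–Schwarz gives

$$|I_j|\le C\|W\|_2\,\|\Xi\chi_{h/u}\|_2\le C\Gamma\,\xi(2/h),$$

which is polynomially small.

For every other $j\ne0$, integrate out the later noise, and in model (2.2) also the earlier one. Then $I_j$ is an average of terms

$$I=\int(\chi_1)_{h_1}(y-v)\;(\chi_2)_{h_2}(y'-\Phi(v))\;p_*(v)\,dv.$$

Here $\Phi$ is a composition of $|j|$ maps as in Section 3, the first of which is $\varphi$, and $p_*$ is $f$ or $p$. The functions $\chi_1,\chi_2$ have the same spectrum as $\chi$ and tend to $\chi$ in the Schwartz topology. The tuple $(y,y',h_1,h_2)$ is $(x,x',h/u,h)$ if $j>0$ and $(x',x,h,h/u)$ if $j<0$.

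The second kernel has a primitive of size $O(\sqrt h)$. So (3.2) and an integration by parts give

$$|I|\le C(\lambda^{-|j|}+h). \tag{6.6}$$

For fixed $j$, substitute $v=y-h_1t$ and linearize $\Phi$. With $y'-\Phi(y)$ taken in $[-1/2,1/2]$, we get

$$I=p_*(y)\sqrt{\frac{h_1}{h_2}}\int_{\mathbb R}\chi_1(t)\,\chi_2\Big(\frac{y'-\Phi(y)}{h_2}+\frac{\Phi'(y)h_1}{h_2}\,t\Big)dt+O(h).$$

By Parseval's identity, the integral vanishes if $\Phi'(y)h_1/h_2>\kappa$. This holds for $j<0$ because $u\ge2$. It holds for $j\ge2$ and large $n$ because $\kappa<\lambda$. For $j=1$ we get $I=f(x)/\sqrt u+o(1)$.

By (6.6), the lags beyond a fixed $j_0$ contribute $O(\lambda^{-j_0}+\nu h)$. Letting $n$ and then $j_0$ tend to infinity, we find that the covariance is $f(x)/\sqrt u+o(1)$. Hence $T(a,u,P)\ge1/(b\sqrt{B_1})+o(1)$ in probability, uniformly over $\mathcal E_m$, and (4.2) rejects.

When $f\equiv1$ we have $q\equiv1$, so the means in (6.4) vanish and $A$ may be replaced by $0$. This proves the remark of Section 5.2. ∎

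### 6.7 Proof of part 2 of Theorem 5.1

We use the classical method of two priors, see Ingster and Suslina (2003). It suffices to find priors on the two hypotheses under which the averages of $\mathrm E\,\Theta$ differ by $o(1)$, uniformly in $\Theta$. Fix an integer $2\le r\le B_1$, and put $K=\lceil\sigma^{-1}\ln n\rceil$ and $\delta=\sigma/\sqrt2$.

#### 6.7.1 Choice of the priors

Let $(X_t^0)$ be a stationary orbit of $\tau_r$ under the alternative, and an i.i.d. uniform sequence under the null. The matrix $\Sigma$ of the orbit has entries $1-j/n$ when $l=r^jk$ or $k=r^jl$ with $0\le j<n$, and $0$ otherwise. Its restriction $\Sigma_K$ to $0<|k|,|l|\le K$ is nonnegative and has norm $O(\ln n)$. Let $I_K$ be the identity on these frequencies.

Take $f=1+\gamma$, where $\gamma$ is a centered real Gaussian trigonometric polynomial, independent of $X^0$, with

$$\operatorname{Cov}(\sqrt n\,\gamma)=\begin{cases}2I_K&\text{under the alternative,}\\ I_K+\Sigma_K&\text{under the null.}\end{cases}$$

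On an event of probability $1-o(1)$ we have, up to fixed powers of $\ln n$,

$$\|F-\mathrm{id}\|_\infty\le n^{-1/2},\qquad\|\gamma\|_\infty\le\sqrt{K/n},\qquad\|\gamma^{(s)}\|_\infty\le K^s\sqrt{K/n}.$$

Since $\alpha<1/(2s+1)$, for large $n$ this event implies $f\in\mathcal D$ and $F^{-1}\circ\tau_r\circ F\in\mathcal E_\infty$. Conditioning on it changes every average by $o(1)$. The sequence $X_t=F^{-1}(X_t^0)$ follows (2.2) under the alternative and (2.1) under the null.

#### 6.7.2 Reduction to Gaussian laws

Put $x_t=X_t+\delta\varepsilon''_t$ and $x^0_t=X^0_t+\delta\varepsilon''_t$, with associated sums $S$ and $S^0$. The observations have the law of $x+\delta\varepsilon'$. Apply (4.4) with $\eta=\sqrt{K/n}$. Since $\alpha<1/5$,

$$\mathrm E\,\Theta(Y)-\mathrm E\Psi(S)\prec K^2/\sqrt n+(K^5/n)^{1/4},$$

which is polynomially small.

Given $\gamma$, the mean of $S-S^0$ is $\sqrt nJ\Xi_\delta\gamma$. Each of its summands satisfies $\|\zeta(x_t)-\zeta(x^0_t)\|_2^2\le\|F-\mathrm{id}\|_\infty$. After integration over the noise, the summands are $O(1/\sigma)$-Lipschitz functions of $X_t^0$. So their covariances at lags beyond $\nu$ are negligible, by (3.3). Hence

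$$\mathrm E\|S-S^0-\sqrt nJ\Xi_\delta\gamma\|_2\prec n^{-1/4},$$

which is $o(\delta)$. The prior average of $\mathrm E\,\Theta(Y)$ is therefore $\mathrm E\Lambda(S^0)+o(1)$, where

$$\Lambda(w)=\mathrm E\Psi(w+\sqrt nJ\Xi_\delta\gamma)$$

and $\gamma$ has its unconditioned Gaussian law.

Both priors have covariance at least $I_K$. Thus a translation of $w$ at frequencies $|k|\le1/\sigma$ can be absorbed in $\sqrt n\,\gamma$, while the remaining frequencies can be absorbed in $\varepsilon'$. Differentiating these two Gaussian densities shows that the first three derivatives of $\Lambda$ are bounded for the norm

$$|w|_*^2=\sum_{k\ne0}\min(k^2,\sigma^{-2})\,|\widehat w(k)|^2.$$

Since $|\zeta(x)|_*^2\le C/\sigma$, Lemma 4.2 replaces $S^0$ by a Gaussian element with an error $\prec\sigma^{-3/2}n^{-1/2}$.

The two prior averages are thus $\mathrm E\Psi(\widetilde S)+o(1)$, for centered Gaussian elements with respective matrices

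$$I+\Xi_\delta(\Sigma-I+2I_K)\Xi_\delta\qquad\text{and}\qquad I+\Xi_\delta(I_K+\Sigma_K)\Xi_\delta .$$

Their entries coincide when $|k|,|l|\le K$. Otherwise they differ by at most $\xi_\delta(K)$, which is negligible. We conclude with (4.3). ∎

### 6.8 Proof of part 2 of Theorem 5.2

We keep $r$ and $K$ as above. Since $\alpha<1/(2s+2)\le1/6$, we may take $\delta=n^{-\alpha'}$ with $\alpha<\alpha'<1/6$. Put $\eta=K/\sqrt n$. Then $K\delta\to0$, and each of

$$\sqrt n\,\eta^2/\delta,\qquad\eta/\delta^2,\qquad\delta^{-3}n^{-1/2} \tag{6.7}$$

is polynomially small. We write $\overline\Xi=\Xi_{\bar\sigma}$, where $\bar\sigma^2=\sigma^2-\delta^2$.

#### 6.8.1 Choice of the priors

Let $\mathbb H_K\subset\mathbb H$ be the space of trigonometric polynomials of degree at most $K$. The operator $L=L_{\tau_r}$ satisfies $\widehat{Lw}(k)=\widehat w(rk)$. On $\mathbb H_K$, both $L$ and $L\Xi$ are therefore nilpotent of order $O(\ln n)$.

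Let $\sqrt n\,\gamma$ be centered Gaussian in $\mathbb H_K$ with covariance $V^2$, where $V=\operatorname{diag}\big((|k|\ln^5n)^{1/2}\big)$. Put

$$g=(I-L\Xi)^{-1}(I-L)\gamma. \tag{6.8}$$

Under the alternative, take $f=1+\gamma$ and $\varphi=F^{-1}\circ\tau_r\circ F$. Under the null, take the density $1+g$.

With probability $1-o(1)$ we have $\|F-\mathrm{id}\|_\infty\le n^{-1/2}\ln^4n$, and we fix such a $\gamma$. The operators $L$ and $\Xi$ do not increase the supremum of any derivative. Bernstein's inequality then gives, for each $i\ge0$,

$$\|\gamma^{(i)}\|_\infty+\|g^{(i)}\|_\infty\prec K^i\eta,\qquad\|(\varphi-\tau_r)^{(i)}\|_\infty\prec K^{i-1}\eta. \tag{6.9}$$

Because $\alpha<1/(2s+2)$, the quantity $K^s\eta$ is polynomially small. For large $n$ we thus have $1+g\in\mathcal D$ and $\varphi\in\mathcal E_\infty$, and Proposition 5.1 applies. Let $(x_t)$ be the sequence it provides with $D=10$. Let $S$ be the associated sum and $\Sigma^\gamma$ its matrix.

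#### 6.8.2 Study of the mean

Comparing inverse branches and using (6.9), we get $\|L_\varphi w-Lw\|_\infty\prec\eta\|w\|_\infty$ for $w\in\mathbb H_K$. Since $L_\varphi f=f$,

$$L_\varphi\Xi(1+g)=1+\gamma+L_\varphi(\Xi g-\gamma).$$

By (6.8) we also have $\gamma+L(\Xi g-\gamma)=g$. So $L_\varphi\Xi(1+g)$ is within $\prec\eta^2$ of $1+g$, and Lemma 3.1(iii) gives $\|q-1-g\|_\infty\prec\eta^2$.

Let $\beta_k$ be the difference between the $k$-th Fourier coefficients of the law of $x_0^*+\delta\varepsilon_0''$ and of $\overline\Xi q$. Since $Y_0$ has density $\Xi_\delta\overline\Xi q$, (5.1) gives $\xi_\delta(k)\beta_k=O(n^{-10})$. Also $|\beta_k|\le2\xi_\delta(k)$. Hence $|\beta_k|\le C\min(n^{-5},\xi_\delta(k))$, and the law of $x_0$ is within $O(n^{-4})$ of $\overline\Xi q$ in total variation. Therefore Lemma 4.1(ii) applies with this $\eta$, and

$$\|\mathrm ES-\sqrt nJ\,\overline\Xi g\|_2\prec\sqrt n\,\eta^2. \tag{6.10}$$

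#### 6.8.3 Study of the covariance

For $1\le j<\nu$ and $k,l\ne0$, put $c^Y=\mathrm E\,e_{-k}(Y_j)e_l(Y_0)$, and define $c^x$ in the same way. By (5.1),

$$c^Y=\xi_\delta(k)\xi_\delta(l)\,c^x+O(n^{-10}),\qquad|c^x|^2\le|c^Y|+O(n^{-10}). \tag{6.11}$$

1) Suppose that $\max(|k|,|l|)>1/\delta$. By (6.1) and $p=\Xi q$, the derivatives of order $i$ of the density of $(Y_0,Y_j)$, in either variable, have $L^1$ norm $\prec\sigma^{-i}$. Hence $c^Y\prec(\delta/\sigma)^i$ for every $i$. By (6.11), $c^x=O(n^{-5})$.

2) Suppose that $|k|,|l|\le1/\delta$, so that the multipliers in (6.11) are bounded below. The laws of $(Y_0,Y_j)$ for the chains driven by $\varphi$ and by $\tau_r$ differ in total variation by at most

$$\|p-1\|_1+Cj\,\|\varphi-\tau_r\|_\infty/\sigma\prec\eta .$$

For $\tau_r$, the quantity $c^Y$ equals $\xi(k)\xi(rk)\cdots\xi(r^{j-1}k)$ if $l=r^jk$, and $0$ otherwise.

Define a finite matrix $Q$ by

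$$Q_{k,r^jk}=\Big(1-\frac jn\Big)\frac{\xi(k)\xi(rk)\cdots\xi(r^{j-1}k)}{\xi_\delta(k)\,\xi_\delta(r^jk)}\qquad\text{for }j\ge1,\ 0<r^{j-1}|k|\le K,$$

all other entries being zero. The terms of case 2 with $r^{j-1}|k|>K$ are negligible, and so are the lags beyond $\nu$. The means $\mathrm Ee_k(x_0)$, $k\ne0$, are $\prec\eta$, so lag zero contributes the identity up to entries $\prec\eta$. Therefore

$$\sup_{k,l}|\Sigma^\gamma_{kl}-(I+Q+Q^*)_{kl}|\prec\eta. \tag{6.12}$$

#### 6.8.4 Comparison of the two Gaussian laws

Apply successively Proposition 5.1, (4.4), and Lemma 4.2 with $|\cdot|_*=\|\cdot\|_2/\delta$. Then use (4.3), (6.10) and (6.12) to replace the mean by $\sqrt nJ\overline\Xi g$ and the matrix by $\Sigma^0$, its value at $\gamma=0$. By (6.7), all errors tend to zero.

Now average over the unconditioned prior, at a further cost $o(1)$. The variable $\sqrt n\,\overline\Xi g$ is Gaussian with covariance $MM^*$, where

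$$M=\overline\Xi\,(I-L\Xi)^{-1}(I-L)\,V.$$

So the average of $\mathrm E\,\Theta$ under the alternative is $\mathrm E\Psi(\widetilde S)+o(1)$, where $\widetilde S$ is centered Gaussian with matrix $\Sigma^0+MM^*$.

Under the null, take $x_t=X_t+\bar\sigma\varepsilon''_t$. These variables are i.i.d. with density $1+\overline\Xi g$, so their matrix is $I$ up to entries $\prec\eta$. The same steps lead to the matrix $I+MM^*$.

It remains to compare $I+MM^*$ with $I+MM^*+Q+Q^*$. These matrices differ only in a finite block, outside which both are the identity.

Write $Q=\overline\Xi Q_0$. Since $K\delta\to0$, each row of $Q_0$ has $O(\ln n)$ nonzero entries, all bounded by 2. Then $Q=MQ_1$, where

$$Q_1=V^{-1}(I-L)^{-1}(I-L\Xi)\,Q_0 .$$

Each row of $VQ_1$ is a combination of $O(\ln n)$ rows of $Q_0$ with coefficients in $[0,1]$. Hence

$$\|Q_1\|_{HS}^2\le C\sum_{0<|k|\le K}\frac{\ln^3n}{|k|\ln^5n}\le\frac C{\ln n}.$$

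The operator $(I+MM^*)^{-1/2}M$ has norm at most 1. It follows that

$$\big\|(I+MM^*)^{-1/2}(Q+Q^*)(I+MM^*)^{-1/2}\big\|_{HS}\le2\|Q_1\|_{HS}\to0 .$$

Thus $I+MM^*+Q+Q^*$ is positive for large $n$, and the Kullback–Leibler divergence between the two centered Gaussian laws tends to zero. So does their total variation distance. Finally, (4.3) and (6.12) allow us to replace $\Sigma^0+MM^*$ by $I+MM^*+Q+Q^*$ at a cost $o(1)$. The two prior averages of $\mathrm E\,\Theta$ therefore differ by $o(1)$, uniformly over symmetric tests, and $\mathcal R_n(\mathcal E_m)\to1$. ∎
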